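\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,lmodern}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{rem}{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\renewcommand{\div}{\operatorname{div}}

\begin{document}

\title[]{Lower bounds for black-box preconditioning of the fractional Laplacian of negative order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\ae rland showed that any preconditioner for $\Lambda^{1-s}$, where $\Lambda=I-\nabla\div$ and $0<s<1$, yields one for $(-\Delta)^{-s}$. We prove a converse for Raviart--Thomas elements on quasi-uniform meshes. We consider linear combinations of products of at most $m$ factors. The factors are the gradient and its adjoint, exact Poisson and $H(\div)$ solvers, and preconditioners for powers in $[0,1]$ of $-\Delta$ and $\Lambda$ that are known only up to spectral equivalence. Suppose that the available powers of $\Lambda$ miss $1-s$ by $a$ on one side and $b$ on the other. For fixed $m\geq3$, the best condition number that can be guaranteed is then of exact order $h^{-2ab/(a+b)}$, whichever scalar preconditioners are available. A bounded condition number requires $m$ to grow faster than any power of $\log(1/h)$, and at least like a power of $1/h$ if the scalar exponents form a fixed finite set. For general matrices, we prove similar lower bounds for Krylov-type methods.
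\end{abstract}
\maketitle

\section{Introduction}

Let $\Omega\subset\reals^n$ be a bounded domain and let $s\in(0,1)$. The subject of this paper is the preconditioning of
\begin{equation}\label{eq:problem}
A_h^{-s}u=f,
\end{equation}
where $A_h=\nabla_h^*\nabla_h$ is the mixed finite element Laplacian on a quasi-uniform mesh of size $h$. Operators equivalent to $A_h^{-s}$ appear as Schur complements when interface conditions are imposed with Lagrange multipliers. An efficient preconditioner for them must be spectrally equivalent to $A_h^s$.

In \cite{B19}, B\ae rland reduced this task to one of positive order on an auxiliary space. With $\Lambda_h=I+\nabla_h\nabla_h^*$, he proved that
\begin{equation}\label{eq:sandwich}
\nabla_h^*Y\nabla_h\ \text{ is spectrally equivalent to } A_h^s
\quad\text{whenever}\quad
Y\ \text{ is spectrally equivalent to } \Lambda_h^{-(1-s)}.
\end{equation}
This is a black-box reduction, since it uses nothing about $Y$ except the spectral equivalence. Its price is a fractional $H(\div)$ preconditioner with one particular exponent. One would rather use scalar preconditioners $X_t$ for the positive powers $A_h^t$, which are simpler, and the identities $A_h^s=A_hA_h^{-(1-s)}=A_h^{-t}A_hA_h^{-t}$, with $t=(1-s)/2$, suggest that this is possible. The product $X_tA_hX_t$ was in fact proposed in \cite{BKM19}. Spectral equivalence is not preserved under such products, but one might hope to repair this with longer expressions, inner iterations, or several exponents at once.

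We show that there is no such repair. We allow all linear combinations of products of at most $m$ factors, taken among $\nabla_h$, $\nabla_h^*$, $A_h^{-1}$, $\Lambda_h^{-1}$, and black-box preconditioners
\[
X_t \text{ for } A_h^t \quad (t\in\I),\qquad Y_t \text{ for } \Lambda_h^{1-t}\quad (t\in\J).
\]
Here $\I,\J\subset[0,1]$, and $\J$ is closed and contains $0$ and $1$. Let $K(h,m)$ be the best condition number for \eqref{eq:problem} that such an expression can guarantee when the boxes have equivalence constant $\gamma>1$. If $s\in\J$, then $K(h,3)$ is bounded, by \eqref{eq:sandwich}. Otherwise, let $s-a$ and $s+b$ be the neighbours of $s$ in $\J$. Theorem \ref{thm:bounded} states that, for every fixed $m\geq3$,
\[
K(h,m)\ \text{ is of exact order }\ h^{-2\rho},\qquad \rho=\frac{ab}{a+b}.
\]
The order depends neither on $\I$ nor on $\gamma$. For instance, if $s=\frac12$ and no fractional $H(\div)$ preconditioner is available, the answer is $h^{-1/2}$. This is attained by $I+hA_h$, and preconditioners for all powers $A_h^t$, $0\le t\le 1$, each accurate to one percent, do not improve the order.

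Long expressions are treated in Theorem \ref{thm:growing}. For $s\notin\J$ and every $\gamma>1$ there are $c,\alpha>0$ with
\[
m^4K(h,m)\geq c\,h^{-\alpha}\ \text{ if $\I$ is finite},\qquad
m^4K(h,m)\geq c\,e^{\alpha\sqrt{\log(1/h)}}\ \text{ for arbitrary $\I$}.
\]
These two theorems concern the actual finite element operators on every mesh of the family. Only the boxes are chosen unfavourably.

In Theorem \ref{thm:krylov} we also let the coefficients adapt to the boxes, as they do in Krylov methods. There $A_h$ is replaced by a general matrix with spectrum in $[1,\kappa]$, and the system matrix is itself one of the boxes. If $s$ is the only point of $\I$ in $(s-a,s+b)$, and $\gamma$ is large enough in terms of $\varepsilon>0$, then of the order $\kappa^{\rho/2-\varepsilon}$ steps are necessary, while $O(\kappa^{\rho/2})$ steps suffice.

Uniform preconditioners of negative order can certainly be built from other ingredients. Multilevel constructions are given in \cite{BPV00,F22,SV21}. Rational approximation \cite{BP15,BHKMZ22} uses solvers for $A_h+\sigma I$ with a whole range of shifts $\sigma$. Our bounds do not apply to these methods, or to an analysis that uses further properties of a particular $X_t$. They describe what can be deduced from hypotheses of the kind made in \eqref{eq:sandwich}.

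The closest lower bounds that we know of concern products with a single matrix; see \cite{NY83} and the recent works \cite{CDLLN24,DEM26}. They rest on scalar polynomial approximation, just as the analysis of extended Krylov methods \cite{DK98} rests on Laurent polynomials. Such an argument cannot give our results: if $X_{1-s}$ commutes with $A_h$, then $A_hX_{1-s}$ is already a uniform preconditioner. The hard examples must therefore be noncommutative. Our main example is modelled on the interpolation of subspaces of codimension one, as studied by L\"ofstr\"om and by Ivanov and Kalton \cite{IK02}, from whom we take the ideas of critical indices and weighted Hardy sums. We are not aware of earlier lower bounds for passing between preconditioners of different fractional orders.

Section \ref{sec:prelim} defines the class of preconditioners and shows how small matrix examples can be placed inside the finite element space. Sections \ref{sec:bounded} and \ref{sec:growing} treat bounded and growing $m$, respectively, and section \ref{sec:krylov} treats iterative methods.

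\section{Preliminaries}\label{sec:prelim}

For self-adjoint positive definite operators on a finite-dimensional Hilbert space, we write $E\approx_\gamma F$ if $\gamma^{-1}F\leq E\leq\gamma F$. This relation is preserved under sums, congruences and inversion. We need the following form of Heinz' inequality.

\begin{lemma}\label{lem:heinz}
Let $U$ be a square matrix with $U^*U\approx_q I$ and $U^*EU\approx_q F$. Then $U^*E^tU\approx_q F^t$ for all $t\in[0,1]$.
\end{lemma}
\begin{proof}
The matrix $T=q^{-1/2}U$ is a contraction with $T^*ET\leq F$. Jensen's operator inequality (cf.\ \cite[Lemma 2.1]{B19}) and the L\"owner--Heinz inequality give $T^*E^tT\leq(T^*ET)^t\leq F^t$. The reverse bound follows by applying this to $U^{-1}$, with $E$ and $F$ interchanged.
\end{proof}

We also need standard inequalities of Markov and Bernstein type for rational functions.

\begin{lemma}\label{lem:markov}
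Let $M\geq 1$, and let $g$ be a rational function with at most $M$ poles on the Riemann sphere, counted with multiplicity, none of them in $|z|<2$. If $|g|\leq1$ on $[-1,1]$, then $|g'|\leq CM^2$ on $[-1,1]$ and $|g''(0)|\leq CM^2$, with an absolute constant $C$.
\end{lemma}
\begin{proof}
Write $z=\frac12(\zeta+\zeta^{-1})$ with $|\zeta|\leq1$. The poles correspond to points $\zeta_k$ with $|\zeta_k|\leq\frac13$. By the maximum principle,
\[
|g(z)|\leq\prod_k\Bigl|\frac{1-\bar\zeta_k\zeta}{\zeta-\zeta_k}\Bigr|\leq\bigl(1+C(1-|\zeta|)\bigr)^M,\qquad \tfrac12\leq|\zeta|\leq1.
\]
Hence $|g|\leq C$ in the filled ellipse given by $|\zeta|\geq1-\frac1{2M}$. This set contains a disc of radius $c/M^2$ about each point of $[-1,1]$ and a disc of radius $c/M$ about $0$. Cauchy's estimates give both claims.
\end{proof}

\subsection{Finite element operators}
Let $\Omega$ be a bounded Lipschitz polyhedron with a shape-regular, quasi-uniform family of simplicial meshes of size $h\leq1$. Fix $r\geq0$. Let $S_h$ consist of the discontinuous piecewise polynomials of degree at most $r$, and let $V_h$ be the Raviart--Thomas space of index $r$. Both carry the $L^2$ inner product. As in \cite{B19}, we define $\nabla_h:S_h\to V_h$ by $(\nabla_hu,\tau)=-(u,\div\tau)$, and set
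\[
A_h=\nabla_h^*\nabla_h,\qquad \Lambda_h=I+\nabla_h\nabla_h^*.
\]
By the inf-sup condition and the inverse inequality, the spectrum of $A_h$ lies in $[c,Ch^{-2}]$. Let $Q_S$ and $Q_V$ be the $L^2$ projections onto $S_h$ and $V_h$. For smooth $\tau$, the Raviart--Thomas interpolant satisfies $\div\Pi\tau=Q_S\div\tau$ and $\norm{\tau-\Pi\tau}\leq Ch|\tau|_{H^1}$; see \cite{BBF13}.

The lower bounds use only one property of $A_h$, namely that its spectrum has no large gaps.

\begin{lemma}\label{lem:gaps}
There is a constant $C_1$ such that $A_h$ has an eigenvalue in $[\lambda,(1+\eta)\lambda]$ whenever $0<\eta\leq1$ and $C_1\eta^{-2}\leq\lambda\leq C_1^{-1}\eta^2h^{-2}$.
\end{lemma}
\begin{proof}
We complexify the spaces. Fix $\varphi_0\in C_0^\infty(\Omega)$ with $\norm{\varphi_0}=1$, and put
\[
\omega=\sqrt{(1+\eta/2)\lambda},\qquad \varphi=\varphi_0e^{\ii\omega x_1},\qquad u=Q_S\varphi,\qquad \sigma=\omega^{-1}\Pi\nabla\varphi.
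\]
Then $\nabla_hu=Q_V\nabla\varphi$ and $\nabla_h^*\sigma=-\omega^{-1}Q_S\Delta\varphi$. For large $C_1$ we get
\[
\norm{\nabla_hu-\omega\sigma}\leq Ch\omega^2,\qquad \norm{\nabla_h^*\sigma-\omega u}\leq C,\qquad \norm{u}\geq1-Ch\omega\geq\tfrac12 .
\]
So the self-adjoint operator $(u,\sigma)\mapsto(\nabla_h^*\sigma,\nabla_hu)$ has an eigenvalue $\omega'$ with
$|\omega'/\omega-1|\leq C(\omega^{-1}+h\omega)\leq\eta/10$.
Since $\omega'\neq0$, its square is an eigenvalue of $A_h$, and it lies in the stated interval.
\end{proof}

\subsection{Black-box formulas}
Fix $s\in(0,1)$, $\gamma>1$ and $\I,\J\subset[0,1]$, where $\J$ is closed and contains $0$ and $1$. Constants may depend on these data, on $\Omega$ and $r$, and on the regularity of the mesh family. They never depend on $h$, and they depend on $m$ only in section \ref{sec:bounded}.

\begin{mydef}\label{def:formula}
An \emph{admissible family} consists of symmetric operators
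\[
X_t\approx_\gamma A_h^{-t}\quad(t\in\I),\qquad Y_t\approx_\gamma\Lambda_h^{-(1-t)}\quad(t\in\J).
\]
A \emph{formula of length $m\geq1$} is a finite real linear combination $P$ of formal products, each mapping $S_h$ to $S_h$, of at most $m$ of the factors $\nabla_h$, $\nabla_h^*$, $A_h^{-1}$, $\Lambda_h^{-1}$, $X_t$ and $Y_t$. We let $K(P)$ be the supremum, over all admissible families, of the ratio of the extreme eigenvalues of $PA_h^{-s}$. If $P$ fails to be symmetric positive definite for some admissible family, we set $K(P)=\infty$. Finally, $K(h,m)$ is the infimum of $K(P)$ over all formulas of length $m$.
\end{mydef}

The formula may depend on the mesh in any way, and the number of its terms is not limited. A procedure that calls the listed operators $m$ times, and otherwise forms linear combinations with prescribed coefficients, is a formula of length $m$. Assuming $0,1\in\J$ loses nothing, since $\Lambda_h^{-1}$ and the identity are available anyway.

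It is convenient to eliminate $V_h$. Given a symmetric operator $Z_t$ on $S_h$, put
\begin{equation}\label{eq:YZ}
Y_t=\nabla_hA_h^{-1}Z_tA_h^{-1}\nabla_h^*+(I-\nabla_hA_h^{-1}\nabla_h^*).
\end{equation}
Then $Y_t\nabla_h=\nabla_hA_h^{-1}Z_t$, and also $\Lambda_h^{-1}\nabla_h=\nabla_h(I+A_h)^{-1}$. For such $Y_t$, a formula of length $m$ therefore reduces to a linear combination of products of at most $2m$ of the factors
\begin{equation}\label{eq:letters}
A,\quad A^{-1},\quad (I+A)^{-1},\quad X_t,\quad Z_t,
\end{equation}
with $A=A_h$. We denote this reduced expression by $P$ as well. The choice $Z_t=A_h(I+A_h)^{t-1}$ gives $Y_t=\Lambda_h^{-(1-t)}$. Hence $Y_t$ is admissible if $Z_t\approx_\gamma A_h(I+A_h)^{t-1}$. With $\gamma_1=\gamma^{1/3}$, we note that
\begin{equation}\label{eq:shift}
\lambda(1+\lambda)^{t-1}\approx_{\gamma_1}\lambda^t\qquad\text{for }\lambda\geq(\gamma_1-1)^{-1}.
\end{equation}

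A \emph{test system} of dimension $d$ is a collection of symmetric positive definite $d\times d$ matrices
\[
A,\qquad X_t\approx_{\gamma_1}A^{-t}\quad(t\in\I),\qquad Z_t\approx_{\gamma_1}A^t\quad(t\in\J).
\]
The reduced expression can be evaluated on any test system. Its value on the one-dimensional system $(\lambda,\lambda^{-t},\lambda^t)$ is denoted by $p(\lambda)$. The next lemma shows that a formula that works on one mesh is bounded on all small test systems.

\begin{lemma}\label{lem:transfer}
There is a constant $C_0\geq\max(C_1,1)$ with the following property. Let $P$ be a formula of length $m$ with $K=K(P)<\infty$. After multiplying $P$ by a positive number, we have:
\begin{enumerate}[\rm(a)]
\item $p(\lambda)\geq\lambda^s$ for every eigenvalue $\lambda\geq C_0$ of $A_h$;
\item $\norm{A^{-s/2}PA^{-s/2}}\leq4K$ for every test system of dimension $d$ such that the spectrum of $A$ lies in $[\mu_d,\mu_d^{-1}h^{-2}]$, where $\mu_d=C_0(dm)^4$.
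\end{enumerate}
\end{lemma}
\begin{proof}
We take $C_0\geq(\gamma_1-1)^{-1}$ and fix an orthonormal eigenbasis of $A_h$. Define a reference family by $X_t=A_h^{-t}$, and by letting $Z_t$ act as $A_h^t$ on eigenvectors with eigenvalue at least $(\gamma_1-1)^{-1}$, and as $A_h(I+A_h)^{t-1}$ on the others. This family is admissible by \eqref{eq:shift}, and it makes $P$ diagonal. We scale $P$ so that the least eigenvalue of $PA_h^{-s}$ is $1$, and let $e_*$ be a basis vector where it is attained. This gives (a).

For (b), we may assume $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Let $\gamma'=\min(\gamma_1,2)$. For $x\in[1,\gamma']^d$, let $P_x$ be the value of $P$ when $A$ is replaced by $A_x=\operatorname{diag}(x_i\lambda_i)$ while $X_t$ and $Z_t$ are kept. Put
\[
G(x)=A^{-s/2}P_xA^{-s/2},\qquad \Gamma=\max_x\norm{G(x)}.
\]
Call $x$ \emph{good} if the numbers $x_i\lambda_i$ are distinct eigenvalues of $A_h$, all different from that of $e_*$. For good $x$, we identify $\reals^d$ with the span of $d$ corresponding basis vectors. We use the given $X_t$ and $Z_t$ on this span, and the reference family on its orthogonal complement. The resulting family is admissible, since $\gamma_1^2\gamma'\leq\gamma$. As $e_*$ is still an eigenvector of $PA_h^{-s}$ with eigenvalue $1$, we obtain $0<P_x\leq KA_x^s$. Thus $\norm{G(x)}\leq2K$ for good $x$.

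Let $\eta=c_0(dm)^{-2}$ with $8c_0\leq\gamma'-1$, and take $C_0\geq2C_1c_0^{-2}$. A subinterval of $[1,\gamma']$ of length $8d\eta$ contains $d+1$ disjoint closed intervals of length $2\eta$. By Lemma \ref{lem:gaps}, for each $i$ it therefore contains $d+1$ numbers $y$ such that $y\lambda_i$ is an eigenvalue of $A_h$. Choosing the coordinates one at a time, we find for every $x$ a good $x'$ with $|x_i-x_i'|\leq8d\eta$ for all $i$.

For unit vectors $u$ and $v$, the function $x_i\mapsto(G(x)u,v)$ is rational. Its only possible poles are $0$, $-1/\lambda_i$ and $\infty$, each of order at most $2m$. Lemma \ref{lem:markov}, scaled to $[1,\gamma']$, gives $\norm{\partial_iG}\leq Cm^2\Gamma$. Consequently
\[
\Gamma\leq2K+8Cd^2m^2\eta\,\Gamma=2K+8Cc_0\Gamma .
\]
For small $c_0$ we get $\Gamma\leq4K$, and (b) is the case $x=(1,\dots,1)$.
\end{proof}

\section{Formulas of bounded length}\label{sec:bounded}

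Unless otherwise stated, we assume from now on that $s\notin\J$. We let $(s-a,s+b)$ be the component of $[0,1]\setminus\J$ that contains $s$, and set $\rho=ab/(a+b)\leq\frac14$.

There is a natural candidate in this situation, which applies \eqref{eq:sandwich} at the two nearest exponents:
\begin{equation}\label{eq:twoterm}
P_0=\nabla_h^*\bigl(Y_{s-a}+h^{2b}Y_{s+b}\bigr)\nabla_h .
\end{equation}
We will show that no formula of bounded length does essentially better. The reason is that the outermost boxes in a product can be balanced only by rational functions of $A$, whereas a non-integer power is needed. The following lemma measures the resulting loss. We write $\{\sigma\}\in[0,1)$ for the fractional part of $\sigma$, and $\mathcal R_M$ for the space of functions $q(\lambda)\lambda^{-M}(1+\lambda)^{-M}$, where $q$ is a polynomial of degree at most $3M$.

\begin{lemma}\label{lem:quadrature}
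Let $M\geq1$ and $1\leq\lambda_-\leq\lambda_*\leq\lambda_+$. Let the nodes $x_\nu$ consist of $3M+1$ equidistant points in each of $[\lambda_-,2\lambda_-]$ and $[\lambda_+,2\lambda_+]$, endpoints included. For every $\sigma\in[-1,1]$ there are weights $w_\nu(\sigma)$ such that
\[
\lambda_*^{-\sigma}g(\lambda_*)=\sum_\nu w_\nu(\sigma)\,x_\nu^{-\sigma}g(x_\nu)\quad(g\in\mathcal R_M),\qquad
|w_\nu(\sigma)|\leq C_M\Bigl[\Bigl(\frac{\lambda_-}{\lambda_*}\Bigr)^{\{\sigma\}}+\Bigl(\frac{\lambda_*}{\lambda_+}\Bigr)^{1-\{\sigma\}}\Bigr].
\]
\end{lemma}
\begin{proof}
We have $\lambda^{-\sigma}g(\lambda)=(1+\lambda^{-1})^{-M}\sum_{j=0}^{3M}q_j\lambda^{n_j}$ with $n_j=j-2M-\sigma$. The first factor lies in $[2^{-M},1]$ for $\lambda\geq1$. By inverting a Vandermonde matrix that depends only on $M$, we can write each $q_j\lambda_\pm^{n_j}$ as a combination, with coefficients bounded by $C_M$, of the values $x_\nu^{-\sigma}g(x_\nu)$ at the nodes chosen in $[\lambda_\pm,2\lambda_\pm]$. Now $q_j\lambda_*^{n_j}=(\lambda_*/\lambda_\pm)^{n_j}q_j\lambda_\pm^{n_j}$. If $n_j\leq0$, then $n_j\leq-\{\sigma\}$, and we use $\lambda_-$. Otherwise $n_j\geq1-\{\sigma\}$, and we use $\lambda_+$.
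\end{proof}

\begin{theorem}\label{thm:bounded}
Let $s\notin\J$, and let $\I\subset[0,1]$ and $\gamma>1$ be arbitrary. For every $m\geq3$ there are $c,C>0$, independent of $h$, such that
\[
c\,h^{-2\rho}\leq K(h,m)\leq K(P_0)\leq C\,h^{-2\rho}.
\]
\end{theorem}
\begin{proof}
We have $\nabla_h^*Y_t\nabla_h\approx_\gamma A_h(I+A_h)^{t-1}\approx_C A_h^t$, which is \cite[Corollary 3.1]{B19}. On the spectrum of $A_h$, the function $\lambda^{-a}+(h^2\lambda)^b$ is bounded above by a constant. It is bounded below by a weighted geometric mean of its two terms, namely $h^{2\rho}$. This proves the upper bound.

For the lower bound we may assume that $h$ is small, since $K(h,m)\geq1$. Let $P$ have length $m$ and $K=K(P)<\infty$, and scale it as in Lemma \ref{lem:transfer}. Put
\[
M=2m,\qquad \lambda_-=\mu_{M+1},\qquad \lambda_+=(2\mu_{M+1})^{-1}h^{-2},\qquad \kappa=\lambda_+/\lambda_-\geq ch^{-2}.
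\]
Each term of the reduced formula has the form
\begin{equation}\label{eq:word}
g_0(A)B_1g_1(A)\cdots B_kg_k(A),\qquad 0\leq k\leq M,
\end{equation}
where $g_i\in\mathcal R_M$ and each $B_i$ is one of the boxes $X_t$ or $Z_t$. We assign to the boxes the orders $o(X_t)=-t$ and $o(Z_t)=t$. Given numbers $\lambda_0,\dots,\lambda_k\in[\lambda_-,2\lambda_+]$ and a real number $y_{B,i}$ for every box $B$ and $1\leq i\leq k$, we define
\[
\Phi_k(\lambda_0,\dots,\lambda_k;y)=(\lambda_0\lambda_k)^{-s/2}\sum\ \prod_{i=0}^kg_i(\lambda_i)\prod_{i=1}^ky_{B_i,i}\,(\lambda_{i-1}\lambda_i)^{o(B_i)/2}.
\]
The sum runs over the terms \eqref{eq:word} with exactly $k$ boxes. If $\mathbf 1$ denotes the choice $y_{B,i}=1$, then
\begin{equation}\label{eq:symbol}
\lambda^{-s}p(\lambda)=\sum_{k=0}^M\Phi_k(\lambda,\dots,\lambda;\mathbf 1).
\end{equation}

We first claim that
\begin{equation}\label{eq:Phi}
|\Phi_k(\lambda_0,\dots,\lambda_k;y)|\leq CK\prod_{i=1}^k\sup_B|y_{B,i}|.
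\end{equation}
By homogeneity, we may assume $|y_{B,i}|\leq1$. On $\reals^{k+1}$, with basis $e_0,\dots,e_k$, let $A=\operatorname{diag}(\lambda_i)$, and substitute for each box $B$ the matrix
\[
A^{o(B)/2}\Bigl(z_0I+\sum_{i=1}^kz_i\,y_{B,i}\,(e_{i-1}e_i^T+e_ie_{i-1}^T)\Bigr)A^{o(B)/2}.
\]
This is a test system for all $z$ in a cube about $(1,0,\dots,0)$ whose size depends only on $\gamma$ and $M$. The $(0,k)$ entry of $A^{-s/2}PA^{-s/2}$ is a polynomial in $z$ of degree at most $M$. It is bounded by $4K$ on the cube, so all its coefficients are bounded by $CK$. Only terms with exactly $k$ boxes contribute to the coefficient of $z_1\cdots z_k$ (the constant coefficient if $k=0$). To pass from index $0$ to index $k$ in $k$ steps, the $i$-th box must contribute its $(i-1,i)$ entry. The coefficient is therefore $\Phi_k$, and \eqref{eq:Phi} follows.

By Lemma \ref{lem:gaps}, $A_h$ has an eigenvalue $\lambda_*$ between $\lambda_-\kappa^{b/(a+b)}$ and twice this number. For small $h$ it lies in $[\lambda_-,\lambda_+]$, and
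\[
(\lambda_-/\lambda_*)^a\leq\kappa^{-\rho},\qquad(\lambda_*/\lambda_+)^b\leq2\kappa^{-\rho}.
\]
Since $a\leq s\leq1-b$, Lemma \ref{lem:quadrature} with $\sigma=s$ and \eqref{eq:Phi} give $|\Phi_0(\lambda_*)|\leq CK\kappa^{-\rho}$.

Now let $k\geq1$, and put $\sigma(B)=(s-o(B))/2$. A term of $\Phi_k$ depends on $\lambda_0$ only through the factor $\lambda_0^{-\sigma(B_1)}g_0(\lambda_0)$, and on $\lambda_k$ only through $\lambda_k^{-\sigma(B_k)}g_k(\lambda_k)$. All orders lie in $[-1,s-a]\cup[s+b,1]$. It follows that
\[
a/2\leq\{\sigma(B)\}\leq1-b/2,\qquad\text{and so}\qquad|w_\nu(\sigma(B))|\leq C\kappa^{-\rho/2}.
\]
Applying Lemma \ref{lem:quadrature} in the first and last variables of each term, we obtain
\[
\Phi_k(\lambda_*,\dots,\lambda_*;\mathbf 1)=\sum_{\nu,\nu'}\Phi_k(x_\nu,\lambda_*,\dots,\lambda_*,x_{\nu'};y^{\nu\nu'}).
\]
Here $y^{\nu\nu'}$ arises from $\mathbf 1$ by multiplying each entry $y_{B,1}$ by $w_\nu(\sigma(B))$, and then each entry $y_{B,k}$ by $w_{\nu'}(\sigma(B))$. By \eqref{eq:Phi}, the sum is at most $CK\kappa^{-\rho}$ in absolute value. Together with Lemma \ref{lem:transfer}(a) and \eqref{eq:symbol}, this gives $1\leq\lambda_*^{-s}p(\lambda_*)\leq CK\kappa^{-\rho}$.
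\end{proof}

\begin{rem}
If $\J=\{0,1\}$, then $\rho=s(1-s)$. The hypothesis $\gamma>1$ cannot be dropped, since for $\gamma=1$ and $1-s\in\I$ the formula $\nabla_h^*\nabla_hX_{1-s}$ equals $A_h^s$.
\end{rem}

\section{Formulas of growing length}\label{sec:growing}

The constant $c$ in Theorem \ref{thm:bounded} deteriorates rapidly with $m$. It does not exclude, for example, an inner iteration with $O(\log^2(1/h))$ steps. To treat long formulas, we construct test systems that depend quadratically on a parameter $\theta\in[-1,1]$, and for which $(A(\theta)^s\phi,\phi)$ has a narrow peak at $\theta=0$ for a fixed vector $\phi$. By Bernstein's inequality, a short formula cannot reproduce this peak.

The matrices will be Hermitian of size $N$. We regard them as real symmetric matrices of size $2N$ when they are used as test systems. We distinguish three cases, each with its own rate $\Psi$:
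\begin{enumerate}[\quad(i)]
\item $\I$ and $\gamma>1$ are arbitrary, and $\Psi(\kappa)=\exp(\alpha\sqrt{\log\kappa})$;
\item $\I$ is finite, $\gamma>1$ is arbitrary, and $\Psi(\kappa)=\kappa^\alpha$;
\item $\I\cap(s-a,s+b)\subset\{s\}$, $0<\varepsilon<\rho$, $\gamma\geq\gamma_0$, and $\Psi(\kappa)=\kappa^{\rho-\varepsilon}$.
\end{enumerate}
Each statement that involves $\Psi$ is asserted for some $\alpha\in(0,\frac14]$ depending on $s,\I,\J,\gamma$, or for some $\gamma_0$ depending on $a,b,\varepsilon$. In case (iii), constants may also depend on $\varepsilon$.

\subsection{A family of test systems}
Let $\mu>0$ and $L=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, where
\begin{equation}\label{eq:ladder}
\mu e^j\leq\lambda_j\leq2\mu e^j .
\end{equation}
The construction depends on real numbers $t_1,\dots,t_N$, which act as critical indices, and on a profile $\chi_0,\dots,\chi_N\geq0$ with
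\[
\chi_0=\chi_N=0,\qquad|\chi_j-\chi_{j-1}|\leq\nu\leq1 .
\]
For $\theta\in[-1,1]$ and $t\in[0,1]$ we put
\[
F_j^t=\frac12\sum_{i=1}^j(t-t_i),\qquad\psi_j=\exp F_j^0,\qquad z_j=1+\ii\theta(e^{\chi_j}-1),\qquad\delta_j=z_j-z_{j-1}.
\]
Let $\phi_j=\psi_j(e^{\chi_j}-e^{\chi_{j-1}})$. For $0\leq l\leq N$, let $v^l$ have the entries $\psi_j^{-1}$ for $j\leq l$ and $0$ for $j>l$. We define two kinds of matrices on $\mathbb C^N$:
\[
W_l=I+\ii\theta\,v^l\phi^T,\qquad (Uy)_j=y_j+\frac1{z_j\psi_j}\sum_{k>j}\delta_k\psi_ky_k .
\]
Since $\phi^Tv^l=e^{\chi_l}-1$, we have
\begin{equation}\label{eq:W}
W_l^{-1}=I-\ii\theta z_l^{-1}v^l\phi^T,\qquad W_l^*\phi=\bar z_l\phi .
\end{equation}
Thus every $W_l$ is affine in $\theta$, and so are the inverses of $W_0=I$ and $W_N$. The matrix $U$ is not polynomial in $\theta$. We will show that it can nevertheless be replaced by a suitable $W_l$ in each of the norms that we need.

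We say that $l$ is a \emph{$\beta$-peak} of $t$ if there are $\omega_i\geq0$ with $\nu\sum_{i\geq0}\omega_i\leq\beta$ such that
\begin{equation}\label{eq:peak}
\exp\bigl(F_k^t-F_j^t+(\chi_k-\chi_j)_+\bigr)\leq\omega_{|k-j|}
\quad\text{whenever}\quad 1\leq k\leq j\leq l\ \text{ or }\ l<j<k\leq N .
\end{equation}

\begin{lemma}\label{lem:frames}
If $l$ is a $\beta$-peak of $t$, then $W_l^*L^{-t}W_l\approx_qU^*L^{-t}U$ for all $\theta\in[-1,1]$, where $q=(1+6\beta)^2$.
\end{lemma}
\begin{proof}
Fix $y\in\mathbb C^N$ and write $\tau_j=\psi_jy_j$, $\sigma_j=\psi_j(Uy)_j$ and $\xi_j=\psi_j(W_ly)_j$. Put $E_j=z_j^{-1}\sum_{k>j}\delta_k\tau_k$ for $0\leq j\leq N$. Then
\[
\sigma_j=\tau_j+E_j,\qquad \xi_j=\tau_j+E_0\ \ (j\leq l),\qquad \xi_j=\tau_j\ \ (j>l).
\]
We claim that
\begin{equation}\label{eq:hardy}
\sigma_j-\xi_j=
\begin{cases}
\displaystyle\phantom{-}\sum_{k>j}\frac{\delta_k}{z_j}\,\xi_k=\phantom{-}\sum_{k>j}\frac{\delta_k}{z_{k-1}}\,\sigma_k, & j>l,\\[3ex]
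\displaystyle-\sum_{k\leq j}\frac{\delta_k}{z_j}\,\xi_k=-\sum_{k\leq j}\frac{\delta_k}{z_{k-1}}\,\sigma_k, & j\leq l.
\end{cases}
\end{equation}
For $j>l$, the expression in $\xi$ is the definition of $E_j$. For $j\leq l$, it follows from
\[
\sum_{k\leq j}\delta_k\xi_k=(E_0-z_jE_j)+(z_j-1)E_0=z_j(E_0-E_j).
\]
Next, $z_{k-1}E_{k-1}-z_kE_k=\delta_k\tau_k$ implies $E_{k-1}-E_k=\delta_k\sigma_k/z_{k-1}$. Summing over $k>j$, with $E_N=0$, or over $k\leq j$ gives the expressions in $\sigma$.

We have $|z_j|\geq\max\{1,|\theta|(e^{\chi_j}-1)\}\geq\frac12|\theta|e^{\chi_j}$ and $|\delta_k|\leq2\nu|\theta|\min(e^{\chi_k},e^{\chi_{k-1}})$. Hence
\[
|\delta_k/z_j|\leq4\nu e^{\chi_k-\chi_j},\qquad|\delta_k/z_{k-1}|\leq4\nu .
\]
Let $w_j=\lambda_j^{t/2}\psi_j$, so that $w_k/w_j\leq\sqrt2\exp(F_k^t-F_j^t)$ by \eqref{eq:ladder}. The vectors $\hat\sigma=L^{-t/2}Uy$ and $\hat\xi=L^{-t/2}W_ly$ have the entries $\sigma_j/w_j$ and $\xi_j/w_j$. By \eqref{eq:hardy}, we can write $\hat\sigma-\hat\xi=H\hat\xi=H'\hat\sigma$, where the matrices $H$ and $H'$ are supported on the pairs $(j,k)$ in \eqref{eq:peak} and have entries bounded by $4\sqrt2\,\nu\,\omega_{|k-j|}$. In each row and column, these pairs lie on one side of the diagonal. All absolute row and column sums are therefore at most $6\beta$, and Schur's test gives
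\[
\norm{\hat\sigma-\hat\xi}\leq6\beta\min(\norm{\hat\sigma},\norm{\hat\xi}).
\]
So $\norm{\hat\sigma}$ and $\norm{\hat\xi}$ differ by a factor of at most $1+6\beta$.
\end{proof}

It remains to choose the parameters so that $\chi$ is large at a peak of $s$.

\begin{lemma}\label{lem:model}
In each of the cases {\rm(i)--(iii)}, the following holds for all $N\geq N_0$, with $N_0$ independent of $\mu$, and all $L$ satisfying \eqref{eq:ladder}. There are test systems $A(\theta)$, $X_t(\theta)$, $Z_t(\theta)$, $\theta\in[-1,1]$, on $\mathbb C^N$, with $\I$ replaced by $\I\cup\{s\}$, and a vector $\phi$, such that:
\begin{enumerate}[\rm(a)]
\item $A$, $A^{-1}$, $X_t$ and $Z_t$ are polynomials of degree at most $2$ in $\theta$;
\item $A(0)=L$, $X_t(0)=L^{-t}$, $Z_t(0)=L^t$, and the spectrum of $A(\theta)$ lies in $[\lambda_1/\gamma_1,\gamma_1\lambda_N]$;
\item $(X_s(\theta)^{-1}\phi,\phi)=(1+R^2\theta^2)^{-1}$ for a number $R$ with $R^2\geq N^2\Psi(e^N)$.
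\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $(1+6\beta)^4\leq\gamma_1$, and that every $t\in\I\cup\J\cup\{s\}$ has a $\beta$-peak $l(t)$, with
\begin{equation}\label{eq:ends}
l(t)=0\ \text{ for }t\leq s-a,\qquad l(t)=N\ \text{ for }t\geq s+b .
\end{equation}
We define
\[
A^{-1}=W_N^*L^{-1}W_N,\qquad X_t=W_{l(t)}^*L^{-t}W_{l(t)},\qquad Z_t=\bigl(W_{l(t)}^*L^{-t}W_{l(t)}\bigr)^{-1}.
\]
Since $l(t)\in\{0,N\}$ for $t\in\J$, assertion (a) follows from \eqref{eq:W}. Lemma \ref{lem:frames} with $t=0$ and $t=1$ gives $U^*U\approx_qI$ and $U^*L^{-1}U\approx_qA^{-1}$. As $q^2\leq\gamma_1$, this proves the spectral bounds in (b), and the values at $\theta=0$ are clear. Lemmas \ref{lem:heinz} and \ref{lem:frames} then give
\[
A^{-t}\approx_qU^*L^{-t}U\approx_qW_{l(t)}^*L^{-t}W_{l(t)},
\]
so we have a test system. By \eqref{eq:W}, $(X_s^{-1}\phi,\phi)=|z_{l(s)}|^{-2}(L^s\phi,\phi)$. If $\chi_{l(s)}>0$, then $\phi\neq0$, and a multiple of $\phi$ satisfies the identity in (c) with $R=\exp(\chi_{l(s)})-1$.

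In cases (ii) and (iii), choose $0<a_0\leq a$ and $0<b_0\leq b$ so that $\I\cap(s-a_0,s+b_0)\subset\{s\}$. Take $\eta,a',b'>0$ with $a'\leq a_0-2\eta$ and $b'\leq b_0-2\eta$. Set $\nu=\frac12\max(a',b')$ and
\[
\chi_j=\tfrac12\min\{a'j,\,b'(N-j)\},\qquad l_*=\Bigl\lfloor\frac{b'N}{a'+b'}\Bigr\rfloor,\qquad
t_j=\begin{cases}s-\eta,&j\leq l_*,\\ s+\eta,&j>l_*.\end{cases}
\]
We verify \eqref{eq:peak} with $\omega_i=e^{-\eta i/2}$, writing $i=|k-j|$.
\begin{itemize}
\item For $t\leq s-a_0$, take $l(t)=0$. Then $k>j$, so $F_k^t-F_j^t\leq-(a_0-\eta)i/2$ and $\chi_k-\chi_j\leq a'i/2$.
\item For $t\geq s+b_0$, take $l(t)=N$. Then $k\leq j$, so $F_k^t-F_j^t\leq-(b_0-\eta)i/2$ and $\chi_k-\chi_j\leq b'i/2$.
\item For $t=s$, take $l(s)=l_*$. Then $F_k^s-F_j^s=-\eta i/2$ and $\chi_k\leq\chi_j$.
\end{itemize}
Thus \eqref{eq:ends} holds, and we may take $\beta=\nu/(1-e^{-\eta/2})$. Moreover, $2\chi_{l_*}\geq\rho'N-1$ with $\rho'=a'b'/(a'+b')$. In case (ii), we fix $\eta$, take $a'=b'$ so small that $(1+6\beta)^4\leq\gamma_1$, and let $\alpha=\rho'/2$. In case (iii), we take $a_0=a$, $b_0=b$, $a'=a-2\eta$ and $b'=b-2\eta$, with $\eta$ so small that $\rho'>\rho-\varepsilon$, and let $\gamma_0=(1+6\beta)^{12}$. In both cases, $R^2\geq N^2\Psi(e^N)$ for large $N$.

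In case (i) every $t$ needs a peak, so we let the critical index vary. With $a_0=\min(a,b)$ and $0<\nu_0\leq\frac12$, set
\[
t_j=s+a_0\Bigl(\frac jN-\frac12\Bigr),\qquad\nu=\frac{\nu_0}{\sqrt N},\qquad\chi_j=\nu\min(j,N-j).
\]
Let $l(t)$ be the number of indices $j$ with $t_j\leq t$. Then \eqref{eq:ends} holds. We have $t\geq t_j$ for $j\leq l(t)$ and $t<t_j$ for $j>l(t)$. For every pair in \eqref{eq:peak}, with $i=|k-j|$, it follows that
\[
F_k^t-F_j^t\leq-\frac{a_0\,i(i-1)}{4N}.
\]
We can therefore take $\omega_i=\exp(-a_0i(i-1)/(4N)+i/\sqrt N)$. The sum of these numbers is at most $C\sqrt N$, with $C$ depending only on $a_0$. Hence $\beta=C\nu_0$ is allowed, and we choose $\nu_0$ so small that $(1+6\beta)^4\leq\gamma_1$. Finally, $\chi_{l(s)}=\nu_0\lfloor N/2\rfloor/\sqrt N$, which gives (c) with $\alpha=\nu_0/2$ for large $N$.
\end{proof}

Let $P(\theta)$ denote the value of a formula $P$ on these test systems.

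\begin{lemma}\label{lem:bernstein}
Let $\mu\geq11\gamma_1$. The functions $g(\theta)=\operatorname{Re}(P(\theta)\phi,\phi)$, where $P$ ranges over the formulas of length $m$, form a finite-dimensional space. Each of them satisfies
\[
|g(0)|\leq C(mN)^2\max_{-1\leq\theta\leq1}\theta^2|g(\theta)|.
\]
\end{lemma}
\begin{proof}
The quadratic polynomial $A(\theta)^{-1}$ has norm at most $\gamma_1/(e\mu)$ on $[-1,1]$. By Lagrange interpolation at $-1,0,1$, its norm is at most $11\gamma_1/(e\mu)<1$ for complex $|\theta|\leq2$. So $D(\theta)=\det(I+A(\theta)^{-1})$ has no zeros in that disc. It is a real polynomial of degree at most $2N$. Since $(I+A)^{-1}=A^{-1}(I+A^{-1})^{-1}$, each factor in \eqref{eq:letters} is $D^{-1}$ times a matrix polynomial of degree at most $2N+2$. Hence $D^{2m}g$ is a polynomial of degree at most $8mN$. The rational function $\theta^2g(\theta)$ thus has at most $10mN$ poles, and its second derivative at $0$ is $2g(0)$. Lemma \ref{lem:markov} completes the proof.
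\end{proof}

\subsection{Lower bounds on a given mesh}
We now place these test systems in the spectrum of $A_h$.

\begin{theorem}\label{thm:growing}
Let $s\notin\J$. In each of the cases {\rm(i)--(iii)} there is a $c>0$ such that, for all $h$ and all $m\geq1$,
\[
m^4K(h,m)\geq c\,\Psi(h^{-2}).
\]
\end{theorem}
\begin{proof}
Since $K(h,m)\geq1$ and $\Psi(h^{-2})\leq Ch^{-1/2}$, we may assume that $h$ is small and that $m\leq h^{-1/8}$. Let $P$ have length $m$ and $K=K(P)<\infty$, and scale it as in Lemma \ref{lem:transfer}. Put
\[
\ell=\log(1/h),\qquad \mu=11\gamma_1C_0(4\ell m)^4,
\]
and let $N$ be the largest integer with $\mu^2e^N\leq h^{-2}$. For small $h$,
\[
\ell/2\leq N\leq2\ell,\qquad e^N\geq ch^{-2}(\ell m)^{-8},\qquad\mu\geq11\gamma_1\mu_{2N}.
\]
By Lemma \ref{lem:gaps}, we can choose eigenvalues $\lambda_1,\dots,\lambda_N$ of $A_h$ that satisfy \eqref{eq:ladder}. Consider the test systems of Lemma \ref{lem:model}. They have real dimension $2N$, and the spectrum of $A(\theta)$ lies in $[\mu_{2N},\mu_{2N}^{-1}h^{-2}]$.

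Let $g(\theta)=\operatorname{Re}(P(\theta)\phi,\phi)$. At $\theta=0$ all matrices are exact powers of $L$, so Lemma \ref{lem:transfer}(a) gives
\[
g(0)=(p(L)\phi,\phi)\geq(L^s\phi,\phi)=1 .
\]
For every $\theta\in[-1,1]$, Lemma \ref{lem:transfer}(b) gives
\[
|g(\theta)|\leq4K(A(\theta)^s\phi,\phi)\leq4K\gamma_1(X_s(\theta)^{-1}\phi,\phi)=\frac{4K\gamma_1}{1+R^2\theta^2}.
\]
By Lemma \ref{lem:bernstein}, $1\leq C(mN)^2KR^{-2}$, and therefore $m^2K\geq c\,\Psi(e^N)$.

In case (i), the claim follows from $N\geq\ell/2$ after halving $\alpha$. In cases (ii) and (iii), $\Psi$ is a power with exponent at most $\frac14$, so $\Psi(e^N)\geq c\,\Psi(h^{-2})(\ell m)^{-2}$. The factor $\ell^{-2}$ is absorbed by halving $\alpha$ in case (ii), and by running the argument with $\varepsilon/2$ in case (iii).
\end{proof}

Combining case (i) with \eqref{eq:sandwich}, we obtain a converse to \cite[Corollary 3.1]{B19}.

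\begin{cor}
Let $s\in(0,1)$, $\gamma>1$ and $\I\subset[0,1]$ be arbitrary, and let $\J\subset[0,1]$ be closed with $0,1\in\J$. The following are equivalent as $h\to0$:
\begin{enumerate}[\rm(a)]
\item $s\in\J$, that is, a preconditioner for $\Lambda_h^{1-s}$ is among the boxes;
\item $K(h,3)$ is bounded;
\item there are formulas $P$ whose lengths and condition numbers $K(P)$ are both bounded by a power of $\log(1/h)$.
\end{enumerate}
\end{cor}

\section{Iterative methods}\label{sec:krylov}

So far, a formula had to work for all admissible families. A Krylov method instead computes its coefficients from inner products, so they depend on the family and on the right-hand side. In this section we allow for this, at the expense of replacing $\nabla_h$ by a general matrix.

Let $\nabla:S\to V$ be an injective linear map between finite-dimensional real Hilbert spaces. Admissible families and formulas are defined as in Definition \ref{def:formula}, with $A=\nabla^*\nabla$ and $\Lambda=I+\nabla\nabla^*$, and the reduction \eqref{eq:YZ} applies unchanged. We assume $s\in\I$ and consider the system
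\begin{equation}\label{eq:system}
X_su=f,
\end{equation}
with the energy norm $\norm{v}_X^2=(X_sv,v)$. This corresponds to interface problems, where one can apply a Schur complement that is equivalent to $A^{-s}$.

Let $\mathcal K_m(f)$ be the space of all vectors $Pf$, where $P$ is a formula of length $m$. It contains every vector in $S$ that can be formed from $f$ by linear combinations and $m$ calls to the operators, however the coefficients are chosen. This includes the iterates of flexible, nested and multipreconditioned \cite{BG06} Krylov methods started from zero. The proof below builds a hard instance by duality, a device also used in \cite{CDLLN24}.

\begin{theorem}\label{thm:krylov}
Let $s\in\I\setminus\J$. In each of the cases {\rm(i)--(iii)} there is a $c>0$ with the following property. For all $\kappa\geq1$ and $m\geq1$ with $m^2\leq c\,\Psi(\kappa)$, there are a map $\nabla$ with the spectrum of $\nabla^*\nabla$ in $[1,\kappa]$, an admissible family, and a vector $f$, such that the solution of \eqref{eq:system} satisfies
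\[
\norm{u-v}_X>\tfrac12\norm{u}_X\qquad\text{for all }v\in\mathcal K_m(f).
\]
On the other hand, for every $\nabla$ with these spectral bounds, every admissible family and every $f$, some $v\in\mathcal K_m(f)$ with $m\leq C\kappa^{\rho/2}$ satisfies $\norm{u-v}_X\leq\frac12\norm{u}_X$.
\end{theorem}
\begin{proof}
For the second assertion, we use \eqref{eq:twoterm} with $h^2$ replaced by $\kappa^{-1}$. As in Theorem \ref{thm:bounded}, the condition number of $P_0X_s$ is at most $C\kappa^\rho$. The preconditioned conjugate gradient method therefore halves the error within $C\kappa^{\rho/2}$ steps, and its $k$-th iterate lies in $\mathcal K_{4k}(f)$.

For the first assertion, we may assume that $\kappa$ is large, by taking $c$ small. Let $\mu=\gamma_1\max\{11,(\gamma_1-1)^{-1}\}$ and $\lambda_j=\mu e^j$, and let $N$ be the largest integer with $\gamma_1\lambda_N\leq\kappa$. We use the test systems of Lemma \ref{lem:model}. Let $\mathcal G$ be the space of functions in Lemma \ref{lem:bernstein}, and let $\Theta=C(mN)^2$ be the constant there.

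By that lemma and the separation theorem, the functional $g\mapsto g(0)/\Theta$ on $\mathcal G$ lies in the closed convex hull of the functionals $g\mapsto\pm\theta^2g(\theta)$, $\theta\in[-1,1]$. These form a compact subset of a finite-dimensional space, so their convex hull is already closed. Hence there are finitely many points $\theta_k\in[-1,1]$ and real numbers $\pi_k\neq0$, $k\geq1$, such that
\begin{equation}\label{eq:dual}
\sum_{k\geq1}|\pi_k|=1,\qquad g(0)=\Theta\sum_{k\geq1}\pi_k\theta_k^2g(\theta_k)\quad\text{for all }g\in\mathcal G .
\end{equation}

Put $\theta_0=0$, and let $(A,X_t,Z_t)$ be the direct sum of the test systems at $\theta_0,\theta_1,\dots$, acting on a real space $S$. Let $V$ be a copy of $S$, let $\nabla=A^{1/2}$, and define $Y_t$ by \eqref{eq:YZ}. The spectrum of $A$ lies in $[1,\kappa]$, and the family is admissible by \eqref{eq:shift}. We take
\[
f=(c_k\phi)_{k\geq0},\qquad c_0=1,\qquad c_k=|\pi_k|^{1/2}(1+R^2\theta_k^2)^{1/2}\quad(k\geq1).
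\]
Lemma \ref{lem:model}(c) gives $\norm{u}_X^2=(X_s^{-1}f,f)=2$.

Let $v=Pf\in\mathcal K_m(f)$. Its components are $v_k=c_kP(\theta_k)\phi$. If $g\in\mathcal G$ corresponds to $P$, the Cauchy--Schwarz inequality gives
\[
c_k|g(\theta_k)|\leq|(v_k,\phi)|\leq\norm{v_k}_X\,(1+R^2\theta_k^2)^{-1/2}.
\]
For $k\geq1$ this implies $|\pi_k|^{1/2}R^2\theta_k^2|g(\theta_k)|\leq\norm{v_k}_X$. By \eqref{eq:dual},
\[
|g(0)|\leq\Theta R^{-2}\sum_{k\geq1}|\pi_k|^{1/2}\norm{v_k}_X\leq\Theta R^{-2}\norm{v}_X .
\]
Suppose now that $\norm{u-v}_X\leq\frac12\norm{u}_X=2^{-1/2}$. Then $\norm{v}_X\leq3$. Since $(u_0,\phi)=1$, we also have
\[
|1-g(0)|\leq|(u_0-v_0,\phi)|\leq\norm{u_0-v_0}_X\leq2^{-1/2}.
\]
It follows that $R^2\leq12\,\Theta$, and hence $m^2\geq c'\Psi(e^N)\geq c''\Psi(\kappa)$. This is impossible if $c<c''$.
\end{proof}

For example, let $s=\frac12$, $\I=\{\frac12\}$ and $\J=\{0,1\}$. Even with exact solvers for $A$ and $\Lambda$, the worst-case number of steps lies between $c\kappa^{1/8-\varepsilon}$ and $C\kappa^{1/8}$, once $\gamma$ is large enough in terms of $\varepsilon$. With a preconditioner for $\Lambda^{1/2}$, it is bounded independently of $\kappa$.

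\begin{rem}
Theorem \ref{thm:bounded} is sharp up to constants, and case (iii) of Theorem \ref{thm:krylov} is sharp up to $\varepsilon$ in the exponent. We do not claim that the other rates are optimal. If $s\in\I$, Chebyshev acceleration of $P_0$ gives $K(h,m)\leq C(1+h^{-2\rho}m^{-2})$ for $m\geq3$, whereas Theorem \ref{thm:growing} has $m^{-4}$. The difference comes from the gaps in the spectrum of $A_h$. We also do not know whether the rate in case (i) can be raised to a power of $\kappa$.
\end{rem}

\end{document}
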